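\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\SO}{\mathbf{SO}}
\newcommand{\SE}{\mathbf{SE}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\td}{\mathrm{d}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sat}{sat}

\title{Order-Optimal Robustness for Closed-Loop\\ Inertial Navigation without a Magnetometer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
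A vehicle that navigates with only an inertial measurement unit (IMU) and GNSS position cannot observe its heading in hover, yet it needs that heading to correct its position.
This paper determines how accurately such a vehicle can be flown when its sensors are imperfect.
The model has thrust and angular velocity as inputs and a continuous position measurement, and references have bounded jerk and an acceleration bound below gravity.
Sensor errors are arbitrary signals with $L^2$ norm at most $\eps$ on each unit time interval, where $\eps$ is small.
We add least-squares resets to a synchronous observer and prove a separation principle that holds from every initial condition and needs no persistence of excitation.
The ultimate error in position, velocity and thrust vector is $O(\eps)$ in hover and $O(\eps^{2/7})$ along every reference.
No causal feedback that tracks exactly with perfect sensors has a better worst-case exponent.
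When $\eps$ and the reference are known in advance, the best worst-case order over all causal feedbacks is $\eps^{7/12}$.
In hover with exact positions, small gyroscope errors about the thrust axis are rejected completely, and an added trim rejects constant IMU biases, provided the gyroscope bias has a known bound and the accelerometer bias is small.
No smooth time-invariant feedback with a hover equilibrium attains the order $\eps$ in hover.
\end{abstract}

\section{Introduction}

The flight controller of a small aerial vehicle obtains attitude, velocity and position from an Inertial Navigation System (INS).
Heading is usually supplied by a magnetometer, which is easily disturbed.
With only an IMU and GNSS, heading is observable only while the specific force changes direction in the inertial frame, and this excludes hover and steady cruise.
In those regimes an arbitrarily small gyroscope error can turn the vehicle through any angle without leaving a trace in the measurements.
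The controller then tilts the wrong way at the next disturbance.
This difficulty is caused by sensor errors, since a perfect gyroscope would preserve the heading once it had been learned.
The question is therefore quantitative: how large must the tracking error be, as a function of the size of the sensor errors?

The INS literature has concentrated on observable motions.
\citet{barrau2017} proved local stability of the invariant extended Kalman filter under an observability condition.
\citet{wang2020} used resets to obtain global exponential stability from landmark measurements, and \citet{berkane2021} obtained semi-global stability from position and magnetometer measurements.
Using the architecture of \citet{vangoor2021}, \citet{vangoor2023} removed the magnetometer and proved almost-global convergence from position alone; see also \citet{vangoor2025}.
Their result is the starting point of this paper.
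It assumes exact measurements and a persistently exciting specific force, and it does not consider feedback.
\citet{liu2025} gave globally convergent observers for a class of systems on groups under a rank condition.
The tutorial of \citet{berkane2026} lists the treatment of IMU biases in the synchronous design as open.
On the control side, \citet{hua2009} stabilised thrust-propelled vehicles from measured attitude, and \citet{roberts2013} regulated position from IMU and GPS data with the help of a magnetometer.

Related questions have a long history in adaptive control.
\citet{anderson1985} described the bursting that follows a loss of excitation, and the conflict between probing and regulation goes back to \citet{feldbaum1960}.
\citet{scheinker2013} handled unknown control directions by persistent oscillation, and \citet{brivadis2021} studied stabilisation at unobservable targets.
Supervisory control \citep{morse1996,hespanha2003} avoids excitation by running many estimators on one shared state and switching between them with a scale-independent hysteresis.
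Its usual switching bounds depend on the number of candidate controllers.
Here the candidates form the continuum $\SO(3)$, and a finite grid would leave a tilt error, so a different bound is needed.

This paper uses the auxiliary state of the synchronous observer as such a shared state, and resets the attitude by solving Wahba's problem \citep{wahba1965}.
The central estimate, Theorem~\ref{thm:observer}, shows that the resets change the estimated position, velocity and thrust vector by a small \emph{total} amount in each unit of time, although they may be frequent and may change the heading by large angles.
This leads to a global separation principle (Theorem~\ref{thm:separation}) and to the following orders for the ultimate tracking error as the sensor error level $\eps$ tends to zero.
\begin{center}
\begin{tabular}{lll}
\hline
References & Feedbacks & Best order \\
\hline
hover & all causal & $\eps$ \\
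worst case with bounded jerk & causal, and exact when $\eps=0$ & $\eps^{2/7}$ \\
worst case with bounded jerk & all causal, with $\eps$ and the reference known & $\eps^{7/12}$ \\
\hline
\end{tabular}
\end{center}
One finite-dimensional feedback attains the first two orders, without probing and without knowledge of $\eps$.
The third is attained by adding a small probing signal to the reference.
Section~\ref{sec:limits} proves the matching lower bounds, and shows that smooth time-invariant designs with a hover equilibrium cannot attain the first order.
Corollary~\ref{cor:bias} gives exact hover from every initial condition under bounded constant gyroscope bias and small constant accelerometer bias.
To our knowledge, these robustness results are new.
Besides supervisory control, the proofs borrow the use of Wahba's problem on integrated inertial data from in-flight alignment \citep{wu2013}, the counting of switches by a determinant from online learning \citep{abbasi2011}, and interpolation and indistinguishability arguments from robust differentiation \citep{levant1998}.

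The results concern the rate-controlled model of Section~\ref{sec:problem}, with continuous position measurements and reference accelerations below gravity.
The exponents refer to errors measured in a local $L^2$ norm, and to a tracking error that includes the thrust vector.
The constants are not optimised, and no simulations are reported.

\section{Preliminaries}

The group of rotations of $\R^3$ is $\SO(3)$, the matrix $\Omega^\times$ is defined by $\Omega^\times x=\Omega\times x$, and $R_\psi:=\exp(\psi\eb_3^\times)$.
We write $|\cdot|$ for the Euclidean norm and its operator norm.
If $D=P_1-P_2$ is a difference of two rotations and $d$ is a unit vector along the axis of $P_2^\top P_1$, then
\begin{align}
|D|\le 2, \qquad |Dx|=|D|\,|d\times x| \quad\text{for all } x\in\R^3. \label{eq:axis}
\end{align}

For a signal $\varphi$ and an interval $I$, let $\|\varphi\|_I$ be the $L^2(I)$ norm, and define
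\begin{align*}
\|\varphi\|:=\sup_{t\ge0}\|\varphi\|_{[t,t+1]}\le \sup_{t \ge 0}|\varphi(t)|.
\end{align*}
Signals with jumps are taken to be right-continuous.

A small rate $\gamma>0$ will be fixed by the design.
A function $\beta:[0,\infty)\to[0,\infty)$ is \emph{tempered} if $\beta(s)\le e^{\gamma|t-s|}\beta(t)$ for all $s,t\ge0$.
Nonnegative constants and $e^{-\gamma t}$ are tempered, as are sums, positive multiples and weighted geometric means of tempered functions.
If $\beta$ is tempered and a positive measure $m$ satisfies $m((t,t+1])\le\beta(t)$ for $t\ge t_0$, then splitting into unit intervals gives
\begin{align}
\int_{(t_0,t]}e^{-5\gamma(t-s)}\,\td m(s)\le C\beta(t). \label{eq:conv}
\end{align}

Throughout, $C$ and $c$ denote positive constants that depend only on $|g|$, the design parameters, and the stated bounds on inputs and references.
The constant $C_0$ may also depend on the initial conditions.
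None of them depends on time, on the sensor errors, or on the choice of tempered functions, and their values may change from line to line.

\section{Problem Description}\label{sec:problem}

Let $R\in\SO(3)$, $v\in\R^3$ and $p\in\R^3$ be the attitude, velocity and position of a vehicle, in an inertial frame where gravity is $g=-|g|\eb_3$.
The model is
\begin{align}
\dot R=R(\Omega+\delta_\Omega)^\times,\qquad \dot v=R(a+\delta_a)+g,\qquad \dot p=v,\qquad y=p+\delta_p. \label{eq:system}
\end{align}
The GNSS measurement is $y$.
The angular velocity $\Omega$ and specific force $a$ are known.
In closed loop they are the control inputs, which inner loops impose on the IMU readings.
A multirotor has $a=T\eb_3$, with thrust $T>0$.
The unknown signal $\delta=(\delta_\Omega,\delta_a,\delta_p)$ collects noise, biases and disturbances, and is assumed only to be measurable with $\|\delta\|<\infty$.
Define
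\begin{align*}
u:=\Omega\times a+\dot a,\qquad \delta^\perp:=(\delta_\Omega\times a,\ \delta_a,\ \delta_p).
\end{align*}
Thus $u$ is the jerk in the body frame, and $\delta^\perp$ omits the gyroscope error about the thrust axis.
Our designs use a locally bounded $\Omega$ and a locally Lipschitz $a$ that satisfy
\begin{align}
0<\underline a\le|a|\le\bar a,\qquad |u|\le\bar u. \label{eq:bounds}
\end{align}

Fix $0<A<|g|$ and $j>0$.
Let $\calP(A,j)$ be the set of references $p_r:[0,\infty)\to\R^3$ with Lipschitz second derivative, $|\ddot p_r|\le A$ and $|\dddot p_r|\le j$.
The tracking error is
\begin{align*}
\calE:=|p-p_r|+|v-\dot p_r|+|Ra+g-\ddot p_r|.
\end{align*}
An \emph{output feedback} is any deterministic causal map from $y$ to $(\Omega,a)$ for which the closed loop has a unique solution on $[0,\infty)$.
It may have unlimited memory and may depend on the whole reference.
For a given feedback, reference and initial condition, the \emph{ultimate error} at level $\eps\ge0$ is
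\begin{align}
\calG(\eps):=\limsup_{t\to\infty}\ \sup_{\|\delta\|\le\eps}\calE(t). \label{eq:gain}
\end{align}
The problem is to find the smallest possible order of $\calG(\eps)$ as $\eps\to0$, and a feedback that attains it.

\subsection{Observer Architecture}

Choose gains $l_p,l_v,\lambda>0$ and $K>1$.
The observer consists of an estimate $(\hat R,\hat v,\hat p)$, auxiliary states $v_Z,p_Z\in\R^3$, a matrix $M\in\R^{3\times3}$ and a scalar $r$.
Between resets,
\begin{align}
\dot{\hat R}&=\hat R\Omega^\times, \notag\\
\dot{\hat v}&=\hat Ra+g+l_v(y-\hat p), & \dot v_Z&=g+l_v(y-p_Z),\notag\\
\dot{\hat p}&=\hat v+l_p(y-\hat p), & \dot p_Z&=v_Z+l_p(y-p_Z),\label{eq:flow}\\
\dot M&=-\lambda M+(y-p_Z)(\hat p-p_Z)^\top, & \dot r&=-\lambda r+|y-\hat p|^2. \notag
\end{align}
The first three lines are the observer of \citet{vangoor2023} with its attitude correction set to zero.
That correction is replaced by resets.
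For $\Theta\in\SO(3)$, let $S(\Theta):=r-2\tr((\Theta-I_3)^\top M)$.
Whenever $r=K\min S$, take a minimiser $\Theta$ of $S$ and set
\begin{gather}
\hat R^+=\Theta\hat R,\qquad \hat v^+=v_Z+\Theta(\hat v-v_Z),\qquad \hat p^+=p_Z+\Theta(\hat p-p_Z),\notag\\
M^+=M\Theta^\top,\qquad r^+=S(\Theta). \label{eq:reset}
\end{gather}
The minimiser is found from a singular value decomposition of $M$, and ties are resolved by any fixed rule.
The initial estimate is arbitrary, and the other states start from
\begin{align}
M=0,\qquad r>0,\qquad p_Z=\hat p-\hat Ra/l_v,\qquad v_Z=\hat v-l_p\hat Ra/l_v. \label{eq:init}
\end{align}

Let $\hat Q(t)$ be the product of the resets up to time $t$, so that $\hat Q(0)=I_3$ and $\hat Q^+=\Theta\hat Q$.
The signals
\begin{align*}
\mathring R:=\hat Q^\top\hat R,\qquad f:=\mathring Ra,\qquad \xi:=\hat Q^\top(\hat p-p_Z),\qquad \eta:=\hat Q^\top(\hat v-v_Z),\qquad Q:=R\mathring R^\top
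\end{align*}
do not jump.
By \eqref{eq:system}, \eqref{eq:flow} and \eqref{eq:init}, they satisfy $\dot\xi(0)=\ddot\xi(0)=0$ and
\begin{align}
\dot f=\mathring Ru,\qquad \eta=\dot\xi+l_p\xi,\qquad f=\ddot\xi+l_p\dot\xi+l_v\xi,\qquad \dot Q=R\delta_\Omega^\times\mathring R^\top. \label{eq:filter}
\end{align}
The translational part of the synchronous error of \citet{vangoor2023} on $\SE_2(3)$ is given by $p_E:=p-p_Z-Q\xi$ and $v_E:=v-v_Z-Q\eta$.
It does not jump either, and
\begin{align}
\dot p_E=v_E-l_pp_E-l_p\delta_p-\dot Q\xi,\qquad \dot v_E=-l_vp_E+R\delta_a-l_v\delta_p-\dot Q\eta. \label{eq:error}
\end{align}

Put $x:=y-p_Z$, so that $y-\hat p=x-\hat Q\xi$.
For $P\in\SO(3)$, define
\begin{align*}
J_t(P):=r(0)e^{-\lambda t}+\int_0^te^{-\lambda(t-s)}|x(s)-P\xi(s)|^2\,\td s,\qquad \mu(t):=\min_PJ_t(P).
\end{align*}
The matrix $M\hat Q$ does not jump, and equals $\int_0^te^{-\lambda(t-s)}x\xi^\top\td s$.
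Induction over the resets then gives $r=J_t(\hat Q)$ and $S(\Theta)=J_t(\Theta\hat Q)$.
Hence
\begin{align}
J_t(\hat Q(t))\le K\mu(t) \label{eq:hysteresis}
\end{align}
at all times, and each reset replaces a rotation of cost $K\mu(t)$ by one of cost $\mu(t)$.

\section{Observer Design}

Write $\hat f:=\hat Ra$.
The estimate moves as an error-free vehicle subject to a \emph{correction} $w$,
\begin{align}
\td(\hat p,\hat v,\hat f)=(\hat v,\ \hat f+g,\ \hat Ru)\,\td t+\td w. \label{eq:virtual}
\end{align}
The measure $w$ consists of the density $(l_p(y-\hat p),\,l_v(y-\hat p),\,0)$ and the jumps of $(\hat p,\hat v,\hat f)$ at the resets.
Define the estimation error and the total correction in one unit of time by
\begin{align*}
\tilde\calE:=|p-\hat p|+|v-\hat v|+|Ra-\hat Ra|,\qquad W(t):=\int_{(t,t+1]}|\td w|.
\end{align*}
Fix $\gamma>0$ such that $5\gamma<\lambda$ and the roots of $s^2+l_ps+l_v$ have real part less than $-5\gamma$.
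For a window length $L\ge1$ and $t\ge L$, the level of excitation is
\begin{align*}
\kappa(t):=\min_{|d|=1}\|d\times\xi\|_{[t-L,t]}.
\end{align*}
It is allowed to be zero.

\begin{theorem}\label{thm:observer}
Consider the system \eqref{eq:system} with inputs satisfying \eqref{eq:bounds}, and the observer \eqref{eq:flow}--\eqref{eq:init}.
Let $\Lambda$ and $\rho$ be tempered functions such that
\begin{align*}
|u(t)|\le\Lambda(t),\qquad \|\delta^\perp\|_{[t,t+1]}+\|\delta_\Omega\|\,\Lambda(t)\le\rho(t),\qquad \tilde\calE(0)+\sqrt{r(0)}\le\rho(0),
\end{align*}
and define
\begin{align}
\Psi:=\rho\left(1+\frac{\Lambda}{\rho+\kappa}\right)^{5/7}\le\rho+\rho^{2/7}\Lambda^{5/7}. \label{eq:Psi}
\end{align}
Then
\begin{enumerate}
\item Every bounded time interval contains finitely many resets.
\item For $t\ge L$ and $s\in[t,t+1]$, one has $\tilde\calE(s)\le C\Psi(t)$ and $|R(s)-\hat R(s)|\le C\rho(t)/(\rho(t)+\kappa(t))$.
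\item For $t\ge L$, one has $W(t)\le C\Psi(t)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The interpolation inequalities used below are stated in Lemma~\ref{lem:interp} of the appendix.
By \eqref{eq:filter}, $\dot\xi$ is the response of a stable second-order filter to $\mathring Ru$, starting from rest.
Therefore
\begin{align}
|\dot\xi|+|\ddot\xi|+|\dddot\xi|\le C\min(\Lambda,\bar u),\qquad |\xi|\le C. \label{eq:xi}
\end{align}

\underline{Proof of item 1}):
The function $e^{\lambda t}\mu(t)$ is nondecreasing and at least $r(0)$.
Between consecutive resets, $e^{\lambda t}J_t(\hat Q)$ therefore increases by at least $(K-1)r(0)$.
Its rate of increase is at most $e^{\lambda t}(|x|+|\xi|)^2$.
Since $|a|\le\bar a$, the integral of this rate over a bounded interval has a finite bound that does not depend on the resets.

\underline{Proof of item 2}):
We first show that the true rotation has a small cost,
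\begin{align}
\mu(t)\le J_t(Q(t))\le C\rho(t)^2. \label{eq:truecost}
\end{align}
By \eqref{eq:filter} and \eqref{eq:xi}, one has $|l_v\xi(s)-f(\tau)|\le Ce^{\gamma|\tau-s|}\Lambda(\tau)$ and $\dot Qf=R(\delta_\Omega\times a)$.
Consequently,
\begin{align}
|\dot Q(\tau)\xi(s)|+|\dot Q(\tau)\eta(s)|\le Ce^{\gamma|\tau-s|}n(\tau),\qquad n:=|\delta^\perp|+|\delta_\Omega|\Lambda, \label{eq:drift}
\end{align}
and $\int_\tau^{\tau+1}n\le C\rho(\tau)$.
The initialisation \eqref{eq:init} gives $|p_E(0)|+|v_E(0)|\le C\tilde\calE(0)$.
Applying \eqref{eq:conv} to \eqref{eq:error} thus yields $|p_E|+|v_E|\le C\rho$.
For $s\le t$,
\begin{align*}
x(s)-Q(t)\xi(s)=p_E(s)+\delta_p(s)-\int_s^t\dot Q(\tau)\xi(s)\,\td\tau,
\end{align*}
and the integral is bounded by $Ce^{2\gamma(t-s)}\rho(t)$ in view of \eqref{eq:drift}.
Squaring and integrating against $e^{-\lambda(t-s)}$ proves \eqref{eq:truecost}, because $\lambda>5\gamma$.

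For the rest of the proof, fix $t\ge L$ and write $\rho,\Lambda,\kappa$ for the values at $t$.
For $\sigma>0$, put
\begin{align*}
\Phi(\sigma):=\sigma\left(1+\frac{\Lambda}{\sigma+\kappa}\right)^{5/7}.
\end{align*}
Then $\Psi(t)=\Phi(\rho)$, and $\Phi(\theta\sigma)\le\max(\theta,\theta^{2/7})\Phi(\sigma)$ for all $\theta>0$.
Suppose that $s\in[t,t+1]$ and that $D$ is a constant matrix with $\|D\xi\|_{[t-L,s]}\le C\sigma$.
Lemma~\ref{lem:interp}, applied to $D\xi$ on $[s-1,s]$, together with \eqref{eq:filter} and \eqref{eq:xi}, gives
\begin{align}
|D\xi(s)|+|D\eta(s)|+|Df(s)|\le C\left(\sigma+\sigma^{2/7}(|D|\Lambda)^{5/7}\right). \label{eq:key}
\end{align}

Take $D=Q(s)-\hat Q(s)$, so that $|D|=|R(s)-\hat R(s)|$.
By \eqref{eq:hysteresis} and \eqref{eq:truecost}, both rotations have cost at most $C\rho^2$ at time $s$, so $\|D\xi\|_{[t-L,s]}\le C\rho$.
Now \eqref{eq:axis} gives $|D|(\rho+\kappa)\le C\rho$, which is the attitude bound.
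At time $s$,
\begin{align*}
p-\hat p=p_E+D\xi,\qquad v-\hat v=v_E+D\eta,\qquad Ra-\hat Ra=Df,
\end{align*}
and \eqref{eq:key} with $\sigma=\rho$ gives $\tilde\calE(s)\le C\Phi(\rho)$.

\underline{Proof of item 3}):
The idea is that resets occurring at one level of the cost must shrink geometrically.
For $s\in[t,t+1]$, define the nondecreasing quantities
\begin{align*}
\bar J_s:=e^{\lambda(s-t)}J_s,\qquad \nu(s):=e^{\lambda(s-t)}\mu(s),\qquad H(s):=\int_0^se^{\lambda(\tau-t)}\left(|\xi|^2I_3-\xi\xi^\top\right)\td\tau.
\end{align*}
To a difference $D$ of two rotations, associate the vector $\omega=|D|d$ from \eqref{eq:axis}.
Then $\omega^\top H(s)\omega=\int_0^se^{\lambda(\tau-t)}|D\xi|^2\td\tau$.

The matrix $H(s)$ has at most one small eigenvalue.
Indeed, $H=(\tr G)I_3-G$ for the positive semidefinite matrix $G=\int_0^se^{\lambda(\tau-t)}\xi\xi^\top\td\tau$, so the two largest eigenvalues of $H$ lie in $[\frac12\tr G,\tr G]$.
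By \eqref{eq:xi}, $\tr G\le C$.
Since $|f(t)|\ge\underline a$ and $|\dddot\xi|\le C\bar u$, Lemma~\ref{lem:interp} gives $\|\xi\|_{[t-1,t]}\ge c$, so $\tr G\ge c$.
The smallest eigenvalue of $H(s)$ is at least $e^{-\lambda L}\kappa^2$.

Let $q:=(K+3)/4>1$ and $\sigma_i^2:=q^{-i}\nu(t+1)$ for $i\ge1$.
Divide the resets in $(t,t+1]$ into groups, where group $i$ contains those at times $s$ with $\sigma_i^2<\nu(s)\le q\sigma_i^2$.
Fix a nonempty group and write $\sigma=\sigma_i$.
Its resets $s_1<\dots<s_N$ are consecutive.
Let $Q_k:=\hat Q(s_k)$ and $H_k:=H(s_k)+\sigma^2I_3$, and let $m_k$ be the smallest eigenvalue of $H_k$.
For $k<N$, the reset rule and monotonicity give
\begin{align*}
\bar J_{s_{k+1}}(Q_k)-\bar J_{s_k}(Q_k)&=K\nu(s_{k+1})-\nu(s_k)\ge(K-1)\sigma^2,\\
\bar J_{s_{k+1}}(Q_N)-\bar J_{s_k}(Q_N)&\le\nu(s_N)-\nu(s_k)\le\tfrac14(K-1)\sigma^2.
\end{align*}
Moreover, $\bar J_{s_k}(Q_k)$ and $\bar J_{s_k}(Q_N)$ are both at most $q\sigma^2$.
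Let $\omega_k$ be the vector associated with $Q_k-Q_N$.
The triangle inequality in the weighted $L^2$ spaces on $[s_k,s_{k+1}]$ and on $[0,s_k]$ yields
\begin{align*}
\omega_k^\top(H_{k+1}-H_k)\omega_k\ge\tfrac14(K-1)\sigma^2,\qquad \omega_k^\top H_k\omega_k\le4(q+1)\sigma^2.
\end{align*}
All eigenvalues of $H_k^{-1}H_{k+1}$ are at least $1$, and these inequalities show that one of them is at least $\vartheta:=1+(K-1)/(16(q+1))$.
Hence $\det H_{k+1}\ge\vartheta\det H_k$.
The two largest eigenvalues of every $H_k$ lie between $c(1+\sigma^2)$ and $C(1+\sigma^2)$, so the growth must come from the smallest one:
\begin{align}
m_k\ge c\,\vartheta^km_1,\qquad m_1\ge c\,(\sigma+\kappa)^2. \label{eq:growth}
\end{align}
In the other direction, let $d$ be a unit eigenvector of $H_1$ for $m_1$.
The second part of Lemma~\ref{lem:interp} gives
\begin{align*}
m_N\le m_1+e^\lambda\|d\times\xi\|^2_{[t,t+1]}\le m_1+C\left(\|d\times\xi\|^2_{[t-1,t]}+\Lambda^2\right)\le C(m_1+\Lambda^2).
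\end{align*}
Thus $\vartheta^N\le C(1+\Lambda/(\sigma+\kappa))^2$.
Taking logarithms shows that $N\sigma\le C\Phi(\sigma)$.

Now consider the jump $D_k:=\hat Q(s_k)-\hat Q(s_k^-)$.
Both rotations satisfy $\bar J_{s_k}\le Kq\sigma^2$.
It follows that $\|D_k\xi\|_{[t-L,s_k]}\le C\sigma$ and $|D_k|^2m_k\le C\sigma^2$, and so, by \eqref{eq:growth},
\begin{align*}
|D_k|\le C\vartheta^{-k/2}\frac{\sigma}{\sigma+\kappa}.
\end{align*}
The jump of $(\hat p,\hat v,\hat f)$ is $(D_k\xi,D_k\eta,D_kf)$.
By \eqref{eq:key}, its size is at most $C\sigma+C\vartheta^{-5k/14}\Phi(\sigma)$.
On the interval that ends at $s_k$ and begins at the preceding reset, or at $t$ if that is later, $\hat Q$ is constant.
On that interval, $\int|y-\hat p|\le\sqrt{K\nu(s_k)}\le C\sigma$.
Summing over $k$, the group contributes at most $CN\sigma+C\Phi(\sigma)\le C\Phi(\sigma)$ to $W(t)$.

By \eqref{eq:truecost}, $\sigma_i\le Cq^{-i/2}\rho$, so $\Phi(\sigma_i)\le Cq^{-i/7}\Phi(\rho)$, which is summable in $i$.
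The remaining interval, which ends at $t+1$, contributes at most $C\sqrt{\nu(t+1)}\le C\rho$.
Hence $W(t)\le C\Phi(\rho)$.
\end{proof}

\begin{remark}
Suppose that $Ra$ is persistently exciting, meaning that $\|d\times Ra\|_{[t,t+L_0]}$ has a positive lower bound over all $t$ and all unit vectors $d$.
If $\|\delta_\Omega\|$ is small, then $Q$ is nearly constant on each window, so $|d\times f|\ge c$ somewhere in each window.
Lemma~\ref{lem:interp} then gives $\kappa\ge c$ with $L=L_0+1$, and item 2 bounds the whole state error by $C_0e^{-\gamma t}+C\|\delta\|$.
Under \eqref{eq:bounds}, the almost-global convergence of \citet{vangoor2023} is thus strengthened to global exponential convergence with a linear bound for small sensor errors.
\end{remark}

\section{Closed-Loop Design}

From now on $L=1$.
The controller is designed as though the estimate were the true state.
By \eqref{eq:virtual}, the estimated tracking error $z:=(\hat p-p_r,\ \hat v-\dot p_r,\ \hat f+g-\ddot p_r)$ obeys
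\begin{align}
\td z=(z_2,\ z_3,\ \hat Ru-\dddot p_r)\,\td t+\td w. \label{eq:z}
\end{align}
We require the controller to be globally attractive and locally exponentially stabilising, in a way that survives small corrections.

\begin{definition}\label{def:controller}
A \emph{tracking controller} for $p_r$ is a feedback, possibly dynamic, from $(\hat R,\hat v,\hat p)$ to $(\Omega,a)$ that gives a well-posed closed loop between resets, enforces \eqref{eq:bounds}, and has the following property for some $\alpha,c_0,w_0>0$.
If $W(t)\le w_0$ for all $t\ge t_0$, then there is a time $t_1\ge t_0$, bounded in terms of $t_0$ and an upper bound on $|z(t_0)|$, such that for $t\ge t_1$
\begin{align}
|z(t)|\le c_0e^{-\alpha(t-t_1)}+c_0\int_{(t_1,t]}e^{-\alpha(t-s)}|\td w(s)|,\qquad |u(t)|\le|\dddot p_r(t)|+c_0|z(t)|. \label{eq:controller}
\end{align}
\end{definition}

Lemma~\ref{lem:controller} constructs a tracking controller for a multirotor, with constants that are uniform over $\calP(A,j)$.
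We decrease $\gamma$, if necessary, so that $5\gamma<\alpha$.
No relation between the observer gains and the controller gains is required.

\begin{theorem}\label{thm:separation}
Let $p_r\in\calP(A,j)$, and let $j_r$ be the essential supremum of $|\dddot p_r|$.
Connect the system \eqref{eq:system} to the observer \eqref{eq:flow}--\eqref{eq:init} and to any tracking controller.
There is $\eps_0>0$, independent of the initial conditions, with the following property.
Suppose that $\|\delta\|\le\eps_0$, and that $\beta$ is tempered with $\|\delta^\perp\|_{[t,t+1]}\le\beta(t)$.
Then, from every initial condition and for all $t\ge0$,
\begin{align}
\calE+|z|\le C\left(\beta_0+\beta_0^{2/7}j_r^{5/7}+\|\delta_\Omega\|^{2/7}j_r\right),\qquad \beta_0(t):=C_0e^{-\gamma t}+\beta(t). \label{eq:main}
\end{align}
In particular, for $\eps\le\eps_0$:
\begin{enumerate}
\item One has $\calG(\eps)\le C\eps^{2/7}$, and $\calE\to0$ exponentially when $\delta=0$.
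\item If $j_r=0$, as in hover and steady cruise, then $\calG(\eps)\le C\eps$.
\item If $j_r=0$ and the only error is a gyroscope error about the thrust axis, with $\|\delta_\Omega\|\le\eps_0$, then $\calE\to0$ exponentially.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\eps_0\le1$.
First apply Theorem~\ref{thm:observer} with $\Lambda=\bar u$ and $\rho=C_0e^{-\gamma t}+C\eps_0$.
If $\eps_0$ is small, then $W(t)\le w_0$ after a time $t_0\ge1$ that depends only on the initial conditions.
Since $|a|\le\bar a$ and $\|\delta\|\le1$, the signals $p,v,p_Z,v_Z,\xi,\eta$ are bounded on each bounded interval, uniformly in $\delta$.
The same is then true of $z$ and $\calE$.
Hence \eqref{eq:controller} holds from a time $t_1\le C_0$, and it shows that $z$ is bounded on $[t_1,\infty)$.
Choose $C_0$ so large that, on $[0,t_1]$, the function $C_0e^{-\gamma t}$ exceeds each of $1$, $\bar u$, $\calE+|z|$ and $\tilde\calE(0)+\sqrt{r(0)}$.
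Then \eqref{eq:main} holds on $[0,t_1]$.

Let $B$ be the bracket in \eqref{eq:main} plus an arbitrary positive constant.
It is tempered, and $N:=\sup_{t\ge t_1}|z(t)|/B(t)$ is finite.
By \eqref{eq:controller} and the choice of $C_0$, Theorem~\ref{thm:observer} applies a second time with
\begin{align*}
\Lambda=j_r+(1+c_0N)B,\qquad \rho=\beta_0+\|\delta_\Omega\|\Lambda.
\end{align*}
For this choice, \eqref{eq:Psi} gives
\begin{align*}
\Psi\le\beta_0+\beta_0^{2/7}\Lambda^{5/7}+2\|\delta_\Omega\|^{2/7}\Lambda\le C\left((1+N)^{5/7}+\eps_0^{2/7}N\right)B.
\end{align*}
Insert $W\le C\Psi$ into \eqref{eq:controller}.
Using \eqref{eq:conv} and $e^{-\alpha(t-t_1)}\le B(t)$, we obtain
\begin{align*}
N\le C\left((1+N)^{5/7}+\eps_0^{2/7}N\right).
\end{align*}
This constant $C$ does not depend on $\eps_0$ or on the initial conditions, so we may require $C\eps_0^{2/7}\le\frac12$.
Then $N\le C$.
For $t\ge t_1$, it follows that $|z|\le CB$ and, by item 2 of Theorem~\ref{thm:observer}, that $\tilde\calE\le CB$.
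Since $\calE\le\sqrt3|z|+\tilde\calE$, letting the added constant tend to zero proves \eqref{eq:main}.
Items 1 and 2 follow with $\beta=C\eps$, and item 3 with $\beta=0$.
\end{proof}

The gyroscope bias about the thrust axis cannot be identified in hover, and item 3 shows that it need not be.
The effect of the other biases can be removed by a slow integral action.

\begin{corollary}\label{cor:bias}
Consider a multirotor with exact position measurements and a constant reference $p_r$.
Suppose that its true angular velocity and specific force equal the commanded values minus unknown constant biases $b_\Omega$ and $b_a$.
There is $b_0>0$ such that, for every $\bar b>0$, some finite-dimensional output feedback makes $p\to p_r$ and $v\to0$ exponentially, from every initial condition, whenever $|b_\Omega|\le\bar b$ and $|b_a|\le b_0$.
\end{corollary}

\begin{proof}
The model is invariant under the rescaling $(R,v,p,\Omega,a)(t)\mapsto(R,v/\ell,p/\ell^2,\ell\Omega,a)(\ell t)$.
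This multiplies $b_\Omega$ by $\ell$ and leaves $b_a$ unchanged, so it suffices to treat $\bar b=b_0$.

For $x\in\R^3$, write $x_h:=(x_1,x_2,0)$.
Generate $(\Omega,a)$ with the observer and the controller of Lemma~\ref{lem:controller}, for which $\Omega_3=0$, and put $\chi:=(\Omega_1,\Omega_2,T-|g|)$.
Send the trimmed commands $\Omega+\theta_h$ and $a+\theta_3\eb_3$ to the vehicle.
The trim $\theta\in\R^3$ starts at zero and is constant on periods of length $\tau\ge1/\gamma$.
At the end of each period, add to it the mean of $\chi$ over that period, and project the result onto the ball of radius $\varrho$ about zero.
The constants $\tau$ and $\varrho$ are chosen below.

Define $\theta^*_3$ near zero so that $n:=((|g|+\theta_3^*)\eb_3-b_a)/|g|$ is a unit vector.
Put $\varpi:=-b_{\Omega,3}/n_3$ and $\theta_h^*:=b_\Omega+\varpi n$.
Let $P$ be the smallest rotation with $P\eb_3=n$.
Once $\varrho$ is fixed, we take $b_0$ so small that $|\theta^*|$, $|\varpi|$ and $|P-I_3|$ are at most $\varrho$.
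Set $\tilde\theta:=\theta-\theta^*$ and $\varphi:=\chi+\tilde\theta$.
After $R$ is replaced by $RP$, the vehicle satisfies \eqref{eq:system} with
\begin{align*}
\Omega+\delta_\Omega=P^\top\varphi_h+\varpi\eb_3,\qquad a+\delta_a=\varphi_3P^\top\eb_3+|g|\eb_3.
\end{align*}
Since $\chi$ is bounded, $|\delta|\le C\varrho$ and $|\delta^\perp|\le C(|\tilde\theta|+\varrho|\chi|)$.
Theorem~\ref{thm:separation} therefore applies when $\varrho$ is small.
Put $Y:=\calE+|z|+|\tilde\theta|$.
After some time $t_2$, one has $Y\le C\varrho$ and, by \eqref{eq:controller}, $|\chi|\le C|z|$.

The tilt $\varsigma:=R^\top\eb_3-\eb_3$ satisfies $|\varsigma|\le C\calE$ and $\varsigma_3=-|\varsigma|^2/2$.
For $t\ge t_2$,
\begin{align*}
\dot\varsigma&=-(P^\top\varphi_h+\varpi\eb_3)\times(\eb_3+\varsigma)=\eb_3\times\varphi_h+O(\varrho Y),\\
\dot v_3&=(\eb_3+\varsigma)^\top(\varphi_3P^\top\eb_3+|g|\eb_3)-|g|=\varphi_3+O(\varrho Y).
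\end{align*}
Integration shows that the mean of $\varphi$ over a period has norm at most $C(\tau^{-1}+\varrho)\sup Y$, with the supremum taken over that period.
This mean is the updated value of $\tilde\theta$ before projection, and projection does not increase $|\tilde\theta|$.
Thus, for $t\ge t_2+2\tau$,
\begin{align}
|\tilde\theta(t)|+|\delta^\perp(t)|\le C(\tau^{-1}+\varrho)\sup_{[t-2\tau,t]}Y. \label{eq:trim}
\end{align}

Suppose that $|\tilde\theta|+|\delta^\perp|\le\beta$ for a function of the form $\beta(t)=B_1e^{-t/\tau}+B_2$ with $B_1,B_2\ge0$.
Such a function is tempered, and $\beta(t-2\tau)\le e^2\beta(t)$.
By \eqref{eq:main}, $Y\le C_0e^{-\gamma t}+C\beta$.
The constants $C$ do not depend on $\tau$ or $\varrho$.
For $\tau$ large and $\varrho$ small, \eqref{eq:trim} therefore improves the bound $\beta$ to $C_1e^{-t/\tau}+\beta/2$.
Here $C_1$ does not depend on $B_1$ or $B_2$, and is large enough to cover the interval $[0,t_2+2\tau]$.
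Starting from a constant $\beta$ and iterating gives $|\tilde\theta|+|\delta^\perp|\le2C_1e^{-t/\tau}$.
A last application of \eqref{eq:main} proves the claim.
\end{proof}

\section{Fundamental Limits}\label{sec:limits}

No output feedback can improve on the order $\eps$, for any reference.
Indeed, translate the error-free motion very slowly through a distance $\eps/2$, using a small $\delta_a$, and hide the translation with $\delta_p$.
The measurements are unchanged, so $2\calG(\eps)\ge\calG(\eps)+\calG(0)\ge\eps/2$.
The following theorem supplies the remaining entries of the table in the introduction, and explains the use of resets.

\begin{theorem}\label{thm:limits}
Consider the system \eqref{eq:system} and the ultimate error \eqref{eq:gain}.
\begin{enumerate}
\item There are a reference $p_*\in\calP(A,j)$ and $\eps_1>0$ such that, for every output feedback, every initial condition and every $\eps\in(0,\eps_1]$,
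\begin{align}
\calG(\eps)\ge\frac{\eps}{16}\left(\frac{j}{\eps+\calG(0)}\right)^{5/7}. \label{eq:lower}
\end{align}
In particular, $\calG(\eps)\ge c\,\eps^{2/7}$ if $\calG(0)=0$, and $\calG(\eps)\ge c\,\eps^{7/12}$ in all cases.
\item For every $p_r\in\calP(A,j)$ there is a family of multirotor output feedbacks, indexed by $\eps$ and using one time unit of preview of $p_r$, such that $\calG(\eps)\le C\eps^{7/12}$ for every initial condition and all sufficiently small $\eps$.
The threshold on $\eps$ may depend on the initial condition.
\item Let $p_r=0$.
Consider a multirotor feedback $\dot\zeta=F_1(\zeta,y)$, $(\Omega,T)=F_2(\zeta,y)$ of any finite dimension, where $F_1$ and $F_2$ are continuously differentiable, $F_1(\zeta^*,0)=0$ and $F_2(\zeta^*,0)=(0,|g|)$.
From the initial condition $(R,v,p,\zeta)=(I_3,0,0,\zeta^*)$, one has $\calG(\eps)/\eps\to\infty$ as $\eps\to0$.
\end{enumerate}
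\end{theorem}

\begin{proof}
\underline{Proof of item 1}):
Fix an excursion from rest at the origin back to rest at the origin that respects the bounds $A$ and $j$, and that begins as $jt^3\eb_1/6$ for $0\le t\le\tau_0$.
One exists because a triple integrator can be steered to zero with a bounded input, and compressing the excursion at fixed jerk makes its acceleration as small as desired.
Let $p_*$ consist of copies of this excursion, separated by rests whose lengths tend to infinity.

Put $h:=\eps+\calG(0)$ and $\tau:=(h/j)^{2/7}$.
If $\tau>\tau_0$, then $\calG(\eps)\ge\calG(0)\ge j\tau_0^{7/2}-\eps$, while the right side of \eqref{eq:lower} is at most $\eps\tau_0^{-5/2}$.
In that case \eqref{eq:lower} holds when $\eps_1$ is small.
Assume from now on that $\tau\le\tau_0$.

Let $(R,v,p)$ be the error-free closed-loop motion, and $\calE$ its tracking error.
Then $\calE\le h$ at all late times.
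Consider a late rest, ending at time $t_*$, and put $\bar\psi:=\eps/(4h)\le\frac14$.
Let $\psi(t)$ rise smoothly from $0$ to $\bar\psi$ during this rest, and be constant before and after it.
Up to time $t_*+\tau$, define a second motion by
\begin{align*}
R':=R_\psi R,\qquad p':=R_\psi p,\qquad v':=\tfrac{\td}{\td t}p'.
\end{align*}
Since $R_\psi g=g$, it solves \eqref{eq:system} with the same inputs and the same measurement $y=p$, under the errors
\begin{align*}
\delta_\Omega=\dot\psi R'^\top\eb_3,\qquad \delta_a=R'^\top(2\dot R_\psi v+\ddot R_\psi p),\qquad \delta_p=(I_3-R_\psi)p.
\end{align*}
Set these errors to zero after $t_*+\tau$.
The rest can be taken as long as we wish, so we may arrange that $\|\delta_\Omega\|+\|\delta_a\|\le\eps/2$.
Also, $\|\delta_p\|\le\bar\psi(h+j\tau^{7/2})=\eps/2$.
Thus $\|\delta\|\le\eps$, and by causality the second motion is the closed-loop solution for this $\delta$.

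At time $t_*+\tau$ one has $\ddot p_*=j\tau\eb_1$, and therefore
\begin{align*}
|R'a+g-\ddot p_*|\ge|(R_{\bar\psi}-I_3)\ddot p_*|-|Ra+g-\ddot p_*|\ge\tfrac12\bar\psi j\tau-\calE(t_*+\tau).
\end{align*}
Taking later and later rests gives $\calG(\eps)+\calG(0)\ge\frac12\bar\psi j\tau=\frac{\eps}{8}(j/h)^{5/7}$.
Since $\calG(0)\le\calG(\eps)$, this proves \eqref{eq:lower}.
It also gives $(\eps+\calG(\eps))^{12/7}\ge c\,\eps$, which proves the last claim.

\underline{Proof of item 2}):
We add a probing signal that the reference cannot cancel.
Choose $b,\phi_0,\phi_1\in C_c^\infty(0,1)$ such that $\phi_0\ge0$, $\int\phi_0=1$, $\int\phi_1\ddot b=1$, and $b$ and $\phi_0$ have disjoint supports.
For an integer $k\ge0$ and a signal $\varphi$, write $F_i^k(\varphi):=\int\phi_i(t-k)\varphi(t)\,\td t$.
Choose a unit vector $n_k$ orthogonal to $F_0^k(\ddot p_r-g)$ such that $n_k^\top F_1^k(\ddot p_r-g)\ge0$.
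Define
\begin{align*}
\bar p_r(t):=p_r(t)+\sum_{k\ge0}h(k)\,b(t-k)\,n_k,\qquad h(t):=h_0e^{-\gamma t/4}+h_1\eps^{7/12}.
\end{align*}
Fix $A'\in(A,|g|)$, and take $h_0\in(0,\frac12]$ so small that $\bar p_r\in\calP(A',j+1)$ whenever $h_1\eps^{7/12}\le h_0$.
The constant $h_1$ is chosen below.
Track $\bar p_r$ with the observer and the controller of Lemma~\ref{lem:controller}.
Let $\bar\calE$ be the error relative to $\bar p_r$, and let $\|\delta\|\le\eps$.

The vectors $X_i:=F_i^k(\ddot{\bar p}_r-g)$ are bounded.
The probing signal leaves $X_0$ unchanged and adds $h(k)n_k$ to $X_1$, so $|X_0\times X_1|\ge(|g|-A)h(k)$.
For every unit vector $d$, one has $|X_0\times X_1|\le|X_0||d\times X_1|+|X_1||d\times X_0|$.
Hence $|d\times X_0|+|d\times X_1|\ge c\,h(k)$.
On $[k,k+1]$,
\begin{align*}
Q(k)f=Ra+O(\eps)=\ddot{\bar p}_r-g+O(\bar\calE+\eps).
\end{align*}
Integration by parts in \eqref{eq:filter} gives $|d\times F_i^k(f)|\le C\|d\times\xi\|_{[k,k+1]}$.
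Combining these facts, there are $c_1,c_2>0$ such that
\begin{align}
\max(\bar\calE,\eps)\le c_2h\ \text{ on }[k,k+1]\quad\Longrightarrow\quad\kappa(k+1)\ge c_1h(k+1). \label{eq:excite}
\end{align}

Apply Theorem~\ref{thm:observer} with $\Lambda=\bar u$ and $\rho=C_0e^{-\gamma t}+C\eps$.
One always has $\Psi\le C(\rho+\rho^{2/7})$, and one has $\Psi\le C\rho h^{-5/7}$ wherever $\kappa\ge c_1h$.
The function $\rho h^{-5/7}$ is tempered, because $\rho$ and $h$ are tempered and nonincreasing.
As in the proof of Theorem~\ref{thm:separation}, \eqref{eq:controller} holds from a time $t_1$ that is bounded independently of $\eps$ and $\delta$, and we take $C_0\ge e^{\gamma t_1}$.

Let $k_0\ge t_1$ be an integer with $\rho(k_0)\le1$.
Suppose that $k\ge k_0$ and that $\kappa(i)\ge c_1h(i)$ for all integers $i$ with $k_0<i\le k$.
This is vacuous for $k=k_0$.
Split the integral in \eqref{eq:controller} at $k_0+1$, and use items 2 and 3 of Theorem~\ref{thm:observer}.
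For $s\in[k,k+1]$ this gives
\begin{align*}
\bar\calE(s)\le C\left(e^{-\gamma(s-k_0)}\rho(k_0)^{2/7}+\rho(s)h(s)^{-5/7}\right)
\le C\left(\frac{\rho(k_0)^{2/7}}{h(k_0)}+\frac{\rho(s)}{h(s)^{12/7}}\right)h(s).
\end{align*}
The two ratios satisfy
\begin{align*}
\frac{\rho(k_0)^{2/7}}{h(k_0)}\le C_0e^{-\gamma k_0/28}+C\eps^{2/7}e^{\gamma k_0/4},\qquad
\frac{\rho(s)}{h(s)^{12/7}}\le C_0e^{-4\gamma k_0/7}+Ch_1^{-12/7}.
\end{align*}
Choose $h_1$ large, independently of the initial conditions, then $k_0$ large, and then $\eps$ small.
This ensures $\max(\bar\calE,\eps)\le c_2h$ on $[k,k+1]$, and \eqref{eq:excite} continues the induction.
Therefore $\calE\le\bar\calE+Ch\le Ch$ on $[k_0,\infty)$, uniformly in $\delta$, and $\calG(\eps)\le C\eps^{7/12}$.

\underline{Proof of item 3}):
Suppose that $\calG(\eps_n)\le\Gamma\eps_n$ for some $\Gamma>0$ and a positive sequence $\eps_n\to0$.
Every state $(R_\psi,0,0,\zeta^*)$ is a closed-loop equilibrium.
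Each can be reached from the initial condition with an arbitrarily small $\delta_\Omega$ parallel to $\eb_3$, and the system can then wait there for any length of time.
By time invariance, every solution that starts at one of these equilibria with $\|\delta\|\le\eps_n$ satisfies $|p(t)|\le\Gamma\eps_n$ for all $t$.
Divide by $\eps_n$ and pass to the limit.
The linearisation at each equilibrium, started from zero, then satisfies $\sup|p|\le\Gamma\sup|\delta_\Omega|$.
Taking Laplace transforms of step responses shows that its transfer matrix from $\delta_\Omega$ to $p$ has norm at most $\Gamma$ at every real $s>0$.

With $R=R_\psi\exp(\theta^\times)$, the linearised vehicle is $\dot\theta=\Omega+\delta_\Omega$ and $\ddot p=R_\psi(|g|\,\theta\times\eb_3+(T-|g|)\eb_3)$.
In the Laplace domain, the closed loop is therefore
\begin{align*}
\left(\diag(s^3,s^3,s^2)R_\psi^\top-\mathcal K(s)\right)p=|g|\,\delta_\Omega\times\eb_3,
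\end{align*}
where $\mathcal K$ is a proper real rational matrix that does not depend on $\psi$.
Let $x(s):=\eb_1+\mathcal K_{31}(s^2-\mathcal K_{33})^{-1}\eb_3$.
The matrix on the left maps $x(s)$ to the horizontal vector $s^3R_\psi^\top\eb_1-k(s)$, where $k$ is the horizontal part of $\mathcal Kx$ and is proper.
Since $|x(s)|\ge1$, the bound on the transfer matrix gives
\begin{align*}
|s^3R_\psi^\top\eb_1-k(s)|\ge|g|/\Gamma.
\end{align*}
For each $\psi$ this holds for all but finitely many $s>0$, and hence, by continuity, for all $s>0$ that are not poles of $k$.
Minimising over $\psi$ gives $\big|s^3-|k(s)|\big|\ge|g|/\Gamma$.
However, $s\mapsto s^3-|k(s)|$ is a continuous map from $(0,\infty)$ to $[-\infty,\infty)$.
It is less than $|g|/\Gamma$ for small $s$ and tends to infinity with $s$.
It must therefore take a value in $(-|g|/\Gamma,|g|/\Gamma)$, which is a contradiction.
\end{proof}

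Item 3 applies, in particular, to the observer of \citet{vangoor2023} combined with any smooth time-invariant controller for which hover is an equilibrium.
It does not cover time-varying feedbacks, or filters whose covariance grows without bound in hover.

\section{Conclusion}

For the rate-controlled model with continuous position measurements, robust flight requires neither a magnetometer nor persistent excitation.
A synchronous observer with least-squares resets can be combined with any tracking controller in the sense of Definition~\ref{def:controller}, from any initial condition.
For small sensor errors of level $\eps$, the ultimate error in position, velocity and thrust vector is of order $\eps$ in hover.
Over references with bounded jerk and acceleration below gravity, the best worst-case order is $\eps^{2/7}$ for feedbacks that are exact with perfect sensors, and $\eps^{7/12}$ when the error level and the reference are known.
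The corresponding limits for sampled GNSS measurements, for torque inputs and for the position error alone are not addressed here.

\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{theorem}{0}

The first inequality below is a one-dimensional case of the Gagliardo--Nirenberg inequality \citep{nirenberg1959}.

\begin{lemma}\label{lem:interp}
Let $\varphi$ be a vector signal with Lipschitz second derivative, and suppose that $\|\varphi\|_{[t-1,t]}\le m_0$.
If $|\dddot\varphi|\le m_3$ on $[t-1,t]$, then
\begin{align*}
|\varphi(t)|+|\dot\varphi(t)|+|\ddot\varphi(t)|\le C\left(m_0+m_0^{2/7}m_3^{5/7}\right).
\end{align*}
If $|\dddot\varphi|\le m_3$ on $[t-1,t+1]$, then $\|\varphi\|_{[t,t+1]}\le C(m_0+m_3)$.
\end{lemma}

\begin{proof}
We may assume that $m_0>0$.
Let $\pi$ be the quadratic Taylor polynomial of $\varphi$ at $t$.
For $0<\tau\le1$, one has $\|\pi\|_{[t-\tau,t]}\le m_0+m_3\tau^{7/2}$.
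Rescaling and the equivalence of norms on quadratic polynomials give $\tau^{i+1/2}|\varphi^{(i)}(t)|\le C\|\pi\|_{[t-\tau,t]}$ for $i=0,1,2$.
The left side of the first inequality is therefore at most $C(m_0\tau^{-5/2}+m_3\tau)$.
Taking $\tau=(m_0/(m_0+m_3))^{2/7}$ proves it.
The second inequality follows from the first and Taylor's theorem on $[t,t+1]$.
\end{proof}

The next construction combines the nested saturations of \citet{teel1992} with a manoeuvre that turns the vehicle upright.

\begin{lemma}\label{lem:controller}
For $0<A<|g|$ and $j>0$, there is a feedback with $a=T\eb_3$ and $\Omega_3=0$ that is a tracking controller for every $p_r\in\calP(A,j)$, with constants that do not depend on $p_r$.
\end{lemma}

\begin{proof}
Choose $\varrho\in(A,|g|)$ and $k,\sigma>0$ such that $A+j/k+7\sigma\le\varrho$.
Define the shell $\mathcal S:=\{x\in\R^3:||x|-|g||\le\varrho\}$ and the ball $\mathcal B:=\{x\in\R^3:|x+g|\le\varrho\}\subset\mathcal S$.
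The thrust $T$ is a controller state, initialised with $|T-|g||\le\varrho$.
Any desired value $U$ of $\dot{\hat f}$ is realised by
\begin{align*}
u=\hat R^\top U,\qquad \dot T=u_3,\qquad \Omega=\eb_3\times u/T.
\end{align*}

If $\hat f\notin\mathcal B$ initially or after a reset, select a shortest path in $\mathcal S$ from $\hat f$ to $-g$ by a fixed rule.
Follow it at speed $k\sigma$ until $\hat f\in\mathcal B$ or until the next reset.
When $\hat f\in\mathcal B$, use
\begin{gather*}
U=\dddot p_r+k(\varsigma-z_3),\qquad \varsigma:=-\sat_{3\sigma}\left(x_2+\sat_\sigma(x_1)\right),\\
x_1:=k^2z_1+2kz_2+z_3,\qquad x_2:=kz_2+z_3,
\end{gather*}
where $\sat_\sigma$ clips each component to $[-\sigma,\sigma]$.
In this mode $\dot{\hat f}=k(f_c-\hat f)$, where $f_c:=-g+\ddot p_r+\dddot p_r/k+\varsigma$ satisfies $|f_c+g|\le\varrho-\sigma$.
Thus $\mathcal B$ is invariant between resets.
There is at most one change of mode between two resets, so the closed loop is well posed.
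Resets preserve $|\hat f|$, so $\hat f\in\mathcal S$ at all times and \eqref{eq:bounds} holds.

We use the following comparison argument three times.
Let $Y\ge0$ have jumps bounded by $C$ times those of $w$, and suppose that $\td Y\le-c\,\td t+C|\td w|$ while $Y>\ell$.
If $W\le w_0$ from $t_0$ onwards and $Cw_0\le c/2$, then $Y(t)\le\ell+2Cw_0$ for all $t\ge t_0+2Y(t_0)/c$.
To see this, integrate from the last time at which $Y\le\ell$, or from $t_0$ if there is none, using $\int_{(s,t]}|\td w|\le w_0(t-s+1)$.
We take $w_0$ so small that also $2Cw_0<\sigma/2$ in each application.

First, let $Y$ be the distance within $\mathcal S$ from $\hat f$ to $-g$, and let $\ell=\varrho-\sigma/2$.
One has $Y\ge|\hat f+g|$, with equality on $\mathcal B$.
A reset changes $Y$ by at most $\pi/2$ times the jump of $\hat f$, and in both modes $\dot Y\le-k\sigma/2$ while $Y>\ell$.
Hence $\hat f$ eventually remains in $\mathcal B$.
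From then on, apart from the corrections, \eqref{eq:z} reads
\begin{align*}
\dot x_1=k(x_2+\varsigma),\qquad \dot x_2=k\varsigma,\qquad \dot z_3=k(\varsigma-z_3).
\end{align*}
Second, let $Y$ be the modulus of a component of $x_2$, and let $\ell=3\sigma/2$.
Eventually every such modulus is at most $2\sigma$.
The outer saturation is then inactive, and $\dot x_1=-k\sat_\sigma(x_1)$.
Third, let $Y$ be the modulus of a component of $x_1$, and let $\ell=\sigma/2$.
After some time $t_1$, the inner saturation is inactive as well.

Since $z_3$ is bounded, $z$ grows at most polynomially during these stages, so $t_1$ is bounded in terms of $t_0$ and $|z(t_0)|$.
For $t\ge t_1$, the error $z$ obeys a linear system driven by $w$, with all eigenvalues equal to $-k$.
Moreover, $|z(t_1)|\le C$ and $|U-\dddot p_r|\le C|z|$.
This gives \eqref{eq:controller} with $\alpha=k/2$.
\end{proof}

\end{document}
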